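# Sharp Limits on the Conditioning of the Discrete Inverse Laplace Transform over All Grids, Diagonal Weights and Nonnegative Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmann, Chuna, Dornheim and Hecht bounded the condition number of the equidistant discretization of the two-sided Laplace transform, and identified low dimension and detailed balance as remedies for its growth. We determine how far the conditioning can be improved. We allow any number of samples in $[0,\beta]$, any positive row and column weights, and any $n+1$ nonnegative basis spectra supported in $[-\mu,\mu]$.

Every such matrix has condition number at least $\Theta(\gamma_n)\ge e^{\gamma_n}/2$, where $\Theta$ is a quotient of theta functions and $\gamma_n$ is an explicit function of $n$ and $\beta\mu$. This bound is attained up to a polynomial in $\gamma_n$, uniformly in all parameters. For $n=o((\beta\mu)^{2/3})$, equidistant grids with Gaussian weights attain it up to a factor $1+o(1)$. The largest $n$ that admits condition number at most $\Theta(\Gamma)$ is $\frac2\pi\sqrt{\beta\mu\Gamma}$, up to an additive error bounded independently of $\beta\mu$.

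The same bounds hold under detailed balance at equal resolution. For square systems on symmetric grids containing the midpoints, the optimally weighted condition numbers with and without detailed balance are exactly equal.

## 1 Introduction

Analytic continuation (AC) of quantum Monte Carlo data asks for a spectrum $\nu$, given samples of

$$F(s)=\mathcal L[\nu](s)=\int e^{-st}\,d\nu(t),\qquad 0\le s\le\beta .$$

Hofmann, Chuna, Dornheim and Hecht [1] place $n+1$ equidistant nodes $t_j$ in $[-\mu,\mu]$, sample at equidistant points $s_i$, and study $\mathbf R=(e^{-s_it_j})$. They prove

$$\kappa(\mathbf R)\ge \frac{1}{\sqrt2\,n^{1/4}}\Big(\frac{n}{\beta\mu}\Big)^{n}. \tag{1.1}$$

They also prove an upper bound whose super-exponential factor disappears in the *low-dimensional regime* $n+1\le\beta\mu/(2e)$. There the bound retains a factor $e^{3\beta\mu}$, which detailed balance lowers to $e^{\beta\mu}$. They point to kernel bases as a way to keep the dimension small.

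The lower bound (1.1) is trivial throughout the low-dimensional regime, and it concerns one grid with one normalization. It leaves open how much a better discretization could gain.

We answer this for all grids, diagonal weights and nonnegative bases at once. Let $\kappa_n^*$ be the infimum of the condition number over all such discretizations with $n+1$ unknowns and spectral support in $[-\mu,\mu]$ (Definition 3.1). Put

$$S(\tau)=\sum_{k=1,3,5,\dots}\frac1{\sinh^2(k\tau/2)},\qquad \gamma_n=\max_{\tau>0}\Big\{n\tau-\frac{\beta\mu}{2S(\tau)}\Big\}, \tag{1.2}$$

$$\Theta(\Gamma)=\frac{\sum_{k\in\mathbb Z}e^{-\Gamma(2k)^2}}{\sum_{k\in\mathbb Z}e^{-\Gamma(2k+1)^2}},\qquad \Gamma>0. \tag{1.3}$$

We prove that, for all $n\ge1$ and $\beta,\mu>0$, and with an absolute constant $C$,

$$\tfrac12e^{\gamma_n}\le\Theta(\gamma_n)\le\kappa_n^*\le C(1+\gamma_n)^7e^{\gamma_n}, \tag{1.4}$$

$$\Theta\Big(\frac{\pi^2n^2}{4(\beta\mu+n)}\Big)\le\kappa_n^*\le\Theta\Big(\frac{\pi^2n^2}{4\beta\mu}\Big). \tag{1.5}$$

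The upper bound in (1.5) comes from the equidistant grids of [1] with Gaussian weights. Thus unavoidable ill-conditioning begins at $n\asymp\sqrt{\beta\mu}$. For any tolerance up to $10^{16}$ and any $\beta\mu$, no discretization in our class gains more than eight unknowns over those weighted grids. Both (1.4) and (1.5) remain true under detailed balance at equal resolution.

Section 2 proves an inequality for the oscillations of a quotient of Laplace transforms, which is the source of all our lower bounds. Section 3 treats the general discrete problem and Section 4 the detailed-balanced one. Section 5 concludes, and the appendices contain the remaining proofs.

### 1.1 Mathematical presentation of the problem

We use the variables

$$a=\sqrt{\beta\mu/2},\qquad x=a\,(1-2s/\beta),\qquad y=at/\mu .$$

Both $x$ and $y$ range over $I=[-a,a]$, and $e^{-st}=e^{xy}e^{-\beta t/2}$. The *Gaussian weights*

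$$u(s)=\exp\Big(-\frac\mu\beta\Big(s-\frac\beta2\Big)^2\Big),\qquad v(t)=\exp\Big(\frac{\beta t}2-\frac{\beta t^2}{4\mu}\Big) \tag{1.6}$$

turn the Laplace kernel into $K(x,y)=e^{-(x-y)^2/2}$:

$$u(s)e^{-st}v(t)=K(x,y),\qquad u(s)\big(e^{-st}+e^{-(\beta-s)t}\big)v(t)=K(x,y)+K(x,-y). \tag{1.7}$$

These identities supply our examples. The main task is to show that no other choice of weights, nodes and bases does substantially better. Vandermonde structure is not available for this, since a general choice destroys it.

### 1.2 Physical origin of weights and bases

Row weights arise when data are divided by their error bars. Column weights arise from quadrature rules, default models, and thermal factors such as $1/(1+e^{-\beta t})$. Nonnegative bases include point masses, histogram bins, B-splines and dictionaries of peaks [8], provided that they are supported in $[-\mu,\mu]$.

Some restriction on the basis is needed, since a rescaled singular basis has condition number one. We do not treat sign-changing bases or non-diagonal whitening of the data.

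Weights also change the norms in which errors are measured. Our upper bounds therefore describe the weighted problem. Our lower bounds cover every weighting, including the unweighted matrices of [1].

### 1.3 Related work

Optimal nodes and scalings for Vandermonde matrices were studied by Gautschi [11] and Beckermann [4]. That setting corresponds to an equidistant $t$-grid. Bauer [2] expressed the best diagonal scaling of a fixed matrix with checkerboard inverse through a Perron root. For $n=1$, our question is answered by the Birkhoff–Hopf contraction coefficient [6, 12], which here equals $\tanh(\beta\mu/2)$. For the Cauchy kernel, Zolotarev numbers give weight-independent bounds of every order [5, 18].

For the Laplace kernel with the fixed thermal weight, the effective rank grows logarithmically in $\beta\mu$. See Kaye, Chen and Parcollet [15] and the recent asymptotic analysis of Misawa [17]. Such estimates do not transfer to other weights, as (1.5) shows.

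Gaussian matrices correspond to the single choice (1.6). Their Toeplitz estimates are classical [3]. Karvonen and Oates [13] prove factorial growth of their condition numbers, and determinant-maximizing nodes are studied in [14]. A transition between exponents of order $n^2/a^2$ and $n\log(n/a^2)$ also occurs, up to constant factors, in the approximation of Gaussian mixtures [16]. We know of no earlier bound for $e^{-st}$ that is uniform over grids and two-sided weights and has the sharp exponent.

We borrow several standard ideas. Jensen's formula is used to count zeros of mixtures in [22]. Averaging over target values with an equilibrium measure goes back to Frostman [10]. The use of the Borsuk–Ulam theorem comes from the theory of widths [21]. Appendix C uses a Schwarz function [9] and Ohsawa's extension theorem [20].

**Table 1.** Notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
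| $\beta$ | inverse temperature | $\mu$ | spectral cutoff |
| $n\ge1$ | resolution, $n_t$ in [1] | $I=[-a,a]$ | range of $x$ and $y$ |
| $\lambda_i$ | sampling measures | $\nu_j,\ F_j$ | basis spectra, their transforms |
| $\sigma_0\ge\sigma_1\ge\cdots$ | singular values | $\kappa$ | spectral condition number |
| $\langle\cdot\rangle_\theta$ | mean over $\theta\in[0,2\pi]$ | $C,C_0,C_1$ | absolute constants |

## 2 Oscillations of a quotient of two-sided Laplace transforms

We first collect the properties of $\Theta$ and $\gamma_n$. We then prove an inequality for the real zeros of an entire function. Averaging it over the level sets of a quotient gives the main result of this section.

### 2.1 The rate and the theta quotient

**Proposition 2.1.** *The function $\Theta$ is an increasing bijection from $(0,\infty)$ onto $(1,\infty)$, its logarithm is uniformly continuous, and $e^\Gamma/2\le\Theta(\Gamma)\le e^\Gamma$. The maximum in (1.2) is attained and is positive. Moreover,*

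$$n\le\frac2\pi\sqrt{\beta\mu\,\gamma_n}+\frac{2\gamma_n}{\pi^2}, \tag{2.1}$$

$$\frac{\pi^2n^2}{4(\beta\mu+n)}\le\gamma_n\le\frac{\pi^2n^2}{4\beta\mu}, \tag{2.2}$$

$$0\le\gamma_n-n\log\frac{8n}{e\beta\mu}\le\frac{\beta\mu}4. \tag{2.3}$$

*Proof.* See Appendix C.1. ∎

### 2.2 Counting real zeros

Fix $\tau>0$. From now on, sums over $k$ without a stated range run over the positive odd integers. Set

$$b_k=\frac1{\sinh^2(k\tau/2)},\qquad c=\frac a{S(\tau)},\qquad Z(\zeta)=c\sum_kb_k\cos k\zeta . \tag{2.4}$$

The function $Z$ is even, $2\pi$-periodic and holomorphic for $|\operatorname{Im}\zeta|<\tau$. It maps $\mathbb R$ onto $I$, with $Z(0)=a$ and $Z(\pi)=-a$. The coefficients are chosen so that $\operatorname{Re}Z$ changes little, on average, when $\zeta$ leaves the real axis.

**Proposition 2.2.** *Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz with constant $a$. Let $g\not\equiv0$ be entire, with $\log|g(z)|\le\phi(\operatorname{Re}z)$ on $\mathbb C$. If $g$ has at least $n$ distinct zeros in $(-a,a)$, then*

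$$n\tau-\frac{a^2}{S(\tau)}\le\big\langle\phi(Z(\theta))-\log|g(Z(\theta))|\big\rangle_\theta . \tag{2.5}$$

*Proof.* Let $0<\eta<\tau$. The Poisson kernel of a strip satisfies

$$\frac{\sinh(k\eta/2)}{\sinh(k\tau/2)}=\int_{\mathbb R}\frac{\sin(\pi\eta/\tau)\,e^{-ik\theta}}{\tau\,(\cosh(2\pi\theta/\tau)+\cos(\pi\eta/\tau))}\,d\theta ,$$

where the left side is $\eta/\tau$ at $k=0$. Convolving this positive kernel with itself and periodizing shows that

$$W(\theta)=\sum_{k\in\mathbb Z}\frac{\sinh^2(k\eta/2)}{\sinh^2(k\tau/2)}\,e^{ik\theta}\ge0,\qquad\langle W\rangle_\theta=\frac{\eta^2}{\tau^2}\le1 .$$

By (2.4),

$$\operatorname{Re}Z(\theta\pm i\eta)-Z(\theta)=c\sum_kb_k(\cosh k\eta-1)\cos k\theta=\frac c2\big(W(\theta)-W(\theta+\pi)\big).$$

The mean absolute value of this difference is at most $c$. Hence $M(\eta)=\langle\log|g(Z(\theta+i\eta))|\rangle_\theta$ satisfies

$$M(\pm\eta)\le\langle\phi(Z(\theta))\rangle_\theta+ac .$$

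The function $g\circ Z$ has at least $2n$ real zeros per period. Jensen's formula on an annulus, in the variable $e^{i\zeta}$, gives

$$M(\eta)+M(-\eta)-2M(0)=\sum_{\zeta}\big(\eta-|\operatorname{Im}\zeta|\big)_+\ge2n\eta ,$$

where the sum runs over the zeros in one period. Combine the last two displays, use $ac=a^2/S(\tau)$, and let $\eta\uparrow\tau$. ∎

### 2.3 The amplitude of relative oscillations

**Theorem 2.3.** *Let $F_+$ and $F_-$ be the Laplace transforms of two finite positive measures on $[-\mu,\mu]$, not both zero. Suppose that*

$$r=\frac{F_+-F_-}{F_++F_-}$$

*has alternating signs and modulus at least $\delta>0$ at $n+1$ increasing points of $[0,\beta]$. Then $\delta\le1/\Theta(\gamma_n)$.*

*Proof.* Since $r$ changes sign, both measures are nonzero. Thus $|r|<1$ on the real line, and $\delta<1$. Define $\Gamma$ by $\Theta(\Gamma)=1/\delta$. In Jacobi's notation, $\delta=\vartheta_2/\vartheta_3$ at the nome $e^{-4\Gamma}$.

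The unit disc slit along $[-\delta,\delta]$ is then conformally equivalent to the annulus $e^{-\Gamma}<|w|<1$ [19, Ch. VI]. The Green equilibrium measure $\omega$ of the slit [23, §II.5] is therefore an atomless probability measure on $[-\delta,\delta]$ with

$$\int\log\Big|\frac{1-\xi w}{w-\xi}\Big|\,d\omega(\xi)\le\Gamma\qquad(|w|<1). \tag{2.6}$$

Pass to the variables of Section 1.1 and absorb $e^{-\beta t/2}$ into the measures. Then $F_\pm(z)=\int_Ie^{zy}\,d\tilde\nu_\pm(y)$ with $\tilde\nu_\pm\ge0$. For $|\xi|<\delta$, put

$$g_\xi=(1-\xi)F_+-(1+\xi)F_-,\qquad\phi_\xi=\log\big((1-\xi)F_++(1+\xi)F_-\big),$$

with $\phi_\xi$ defined on the real line. Positivity of the measures gives $\log|g_\xi(z)|\le\phi_\xi(\operatorname{Re}z)$. Their support lies in $I$, so $|\phi_\xi'|\le a$.

Since $g_\xi=(F_++F_-)(r-\xi)$, the function $g_\xi$ changes sign between consecutive alternation points. It thus has at least $n$ zeros in $(-a,a)$. On the real line,

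$$\phi_\xi-\log|g_\xi|=\log\Big|\frac{1-\xi r}{r-\xi}\Big|\ge0 .$$

Apply (2.5) to each $g_\xi$ and integrate against $\omega$. Tonelli's theorem and (2.6) give $n\tau-a^2/S(\tau)\le\Gamma$ for every $\tau>0$. Hence $\gamma_n\le\Gamma$, and so $\Theta(\gamma_n)\le1/\delta$. ∎

## 3 Optimal conditioning of the general AC problem

We define the class of discretizations in Section 3.1, state the bounds in Section 3.2, and compare them with those of [1] in Section 3.3.

### 3.1 Discretizing with arbitrary grids, weights and nonnegative bases

**Definition 3.1.** A *nonnegative discretization* is a finite matrix

$$R_{ij}=\int F_j(s)\,d\lambda_i(s),\qquad F_j=\mathcal L[\nu_j],$$

where the $\lambda_i$ and $\nu_j$ are nonzero finite positive measures on $[0,\beta]$ and $[-\mu,\mu]$, respectively. We set $\kappa(\mathbf R)=\infty$ if $\mathbf R$ is not injective. The number $\kappa_n^*$ is the infimum of $\kappa(\mathbf R)$ over all nonnegative discretizations with $n+1$ columns and any number of rows.

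Point masses give every matrix $(u_ie^{-s_it_j}v_j)$ with $u_i,v_j>0$. As noted in [1], translates of a common kernel contribute only a row scaling. Gaussians of a common width with centres in $[-\mu,\mu]$ are therefore also covered, despite their unbounded support.

### 3.2 Condition number bounds for the general AC problem

**Theorem 3.2 (lower bound).** *Let $\mathbf R$ be a nonnegative discretization. Every $(n+1)$-dimensional space of real coefficient vectors contains some $\boldsymbol\alpha\ne0$ with*

$$\Big|\sum_j\alpha_jF_j(s)\Big|\le\frac1{\Theta(\gamma_n)}\sum_j|\alpha_j|F_j(s)\qquad\text{for all }s\in[0,\beta]. \tag{3.1}$$

*Consequently $\sigma_n(\mathbf R)\le\sigma_0(\mathbf R)/\Theta(\gamma_n)$, and $\kappa_n^*\ge\Theta(\gamma_n)$.*

*Proof.* See Appendix A.1. ∎

Inequality (3.1) involves no norm and no sampling grid. Splitting $\boldsymbol\alpha$ by sign gives two nonnegative spectra built from disjoint sets of basis elements. Their data agree to relative accuracy $1/\Theta(\gamma_n)$, in the sense of (3.1), on all of $[0,\beta]$.

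**Theorem 3.3 (sharpness).** *Let $n\ge1$ and $\beta,\mu>0$.*

1. *Let $\mathbf R^{\rm eq}=(u(s_i)e^{-s_it_j}v(t_j))_{i,j=0}^n$, with $s_i=i\beta/n$, $t_j=-\mu+2j\mu/n$ and the weights (1.6). Then*
$$\kappa(\mathbf R^{\rm eq})\le\Theta\Big(\frac{\pi^2n^2}{4\beta\mu}\Big).$$
*Moreover, $\kappa(\mathbf R^{\rm eq})/\kappa_n^*\to1$ as $n^3/(\beta\mu)^2\to0$.*

2. *There are $n+1$ nodes $s_i\in[0,\beta]$ and $n+1$ nodes $t_j\in[-\mu,\mu]$ for which the same weights give $\kappa\le C(1+\gamma_n)^7e^{\gamma_n}$.*

*Proof.* See Appendix A.2. ∎

These theorems and Proposition 2.1 give (1.4) and (1.5). They also locate the largest usable dimension.

**Corollary 3.4.** *Let $\kappa_0>1$ and $\Gamma=\Theta^{-1}(\kappa_0)$, so that $\log\kappa_0\le\Gamma\le\log2\kappa_0$. Let $N$ be the largest $n\ge0$ for which some nonnegative discretization with $n+1$ columns has $\kappa\le\kappa_0$. Then*

$$\Big\lfloor\frac2\pi\sqrt{\beta\mu\,\Gamma}\Big\rfloor\le N\le\frac2\pi\sqrt{\beta\mu\,\Gamma}+\frac{2\Gamma}{\pi^2}. \tag{3.2}$$

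*Proof.* The lower bound is Theorem 3.3(1), or is trivial if the floor is zero. If $N\ge1$, Theorem 3.2 gives $\gamma_N\le\Gamma$, and (2.1) gives the upper bound. ∎

The two integer bounds in (3.2) differ by at most one for $\kappa_0\le69$, and by at most eight for $\kappa_0\le10^{16}$.

### 3.3 Numerical comparison with the equidistant bounds

By Theorem 3.2 and Proposition 2.1, every nonnegative discretization with $n+1$ columns satisfies

$$\kappa(\mathbf R)\ge\frac12\max\Big\{\Big(\frac{8n}{e\beta\mu}\Big)^n,\ \exp\frac{\pi^2n^2}{4(\beta\mu+n)}\Big\}. \tag{3.3}$$

The first term improves (1.1) exponentially, even for the matrix of [1]. By (2.3) and Theorem 3.3(2), its constant $8/e\approx2.94$ is the best possible for our class.

The second term applies inside the low-dimensional regime. At its upper end $n=\lfloor\beta\mu/(2e)\rfloor-1$, (1.5) gives

$$e^{0.070\,\beta\mu}\le\kappa_n^*\le e^{0.084\,\beta\mu}$$

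for all large $\beta\mu$. Weighting thus lowers the exponents $3$ and $1$ of [1] to $0.084$, and no nonnegative discretization lowers them below $0.070$.

**Table 2.** Ranges for $N$ obtained by evaluating (3.2).

| $\beta\mu$ | $\kappa_0=10^4$ | $\kappa_0=10^{16}$ | end of the regime of [1] |
|---|---|---|---|
| $40$ | 12–14 | 24–32 | 6 |
| $10^3$ | 63–65 | 123–130 | 182 |
| $10^4$ | 200–202 | 390–397 | 1838 |

For $\beta\mu=40$, the value in Figure 1 of [1], the usable range extends well past the low-dimensional regime. At a fixed tolerance, it becomes a vanishing fraction of that regime as $\beta\mu\to\infty$.

## 4 Optimal conditioning of the AC problem under detailed balance

We now show that detailed balance leaves the optimal rate unchanged.

### 4.1 Discretizing with detailed-balanced bases

Call a nonnegative discretization *detailed-balanced* if $F_j(s)=F_j(\beta-s)$ for all $j$ and $s$. The matrix $\mathbf R^{\rm db}$ of [1] corresponds to $\nu_j=\delta_{t_j}+e^{-\beta t_j}\delta_{-t_j}$.

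Following [1], we compare at equal resolution: $n=2m$ intervals on $[-\mu,\mu]$ correspond to $m$ intervals on $[0,\mu]$. Let $\kappa_n^{*,\rm db}$ be the infimum of $\kappa$ over the detailed-balanced nonnegative discretizations with $m+1$ columns.

### 4.2 Condition number bounds for the detailed-balanced AC problem

**Theorem 4.1.** *Let $n=2m\ge2$. Every detailed-balanced nonnegative discretization satisfies $\sigma_m\le\sigma_0/\Theta(\gamma_n)$. Moreover,*

$$\Theta(\gamma_n)\le\kappa_n^{*,\rm db}\le\min\Big\{\Theta\Big(\frac{\pi^2n^2}{4\beta\mu}\Big),\ C(1+\gamma_n)^7e^{\gamma_n}\Big\}.$$

*In particular, $\kappa_n^{*,\rm db}/\kappa_n^*\to1$ as $n^3/(\beta\mu)^2\to0$.*

*Proof.* See Appendix B.1. ∎

For square systems on a fixed symmetric grid, the comparison is exact. Write $\hat\kappa(\mathbf A)$ for the infimum of $\kappa(\mathbf D_1\mathbf A\mathbf D_2)$ over positive diagonal matrices $\mathbf D_1,\mathbf D_2$.

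**Proposition 4.2.** *Let $0=t_0<\dots<t_m\le\mu$ and $\beta/2=s_0>\dots>s_m\ge0$. Put $t_{-j}=-t_j$ and $s_{-i}=\beta-s_i$. Then*

$$\hat\kappa\Big(\big(e^{-s_it_j}\big)_{i,j=-m}^m\Big)=\hat\kappa\Big(\big(e^{-s_it_j}+e^{-(\beta-s_i)t_j}\big)_{i,j=0}^m\Big).$$

*Proof.* See Appendix B.2. ∎

This is consistent with the improvement reported in [1], which compares unweighted matrices. On the grids of Proposition 4.2, diagonal scaling alone matches any gain in condition number that detailed balance provides.

## 5 Conclusion

We determined the best condition number of the discrete inverse Laplace transform over all grids, positive diagonal weights and nonnegative bases supported in $[-\mu,\mu]$. Uniformly in all parameters,

$$\log\kappa_n^*=\gamma_n+O\big(\log(2+\gamma_n)\big).$$

The rate passes from $\pi^2n^2/(4\beta\mu)$ for $n\ll\beta\mu$ to $n\log(8n/(e\beta\mu))$ for $n\gg\beta\mu$. Neither oversampling nor detailed balance changes it. At a fixed tolerance, the usable dimension grows like $\sqrt{\beta\mu}$, and Gaussian-weighted equidistant grids reach it up to a bounded number of nodes.

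The exponent $7$ in (1.4) has not been optimized. The exact prefactor beyond the range $n=o((\beta\mu)^{2/3})$ remains to be found.

## Appendix A. Proof: Bounds for the general AC problem

### A.1 Proof of Theorem 3.2

Let $V$ be the given space. For $\boldsymbol\alpha$ on its unit sphere, put

$$r_{\boldsymbol\alpha}=\frac{\sum_j\alpha_jF_j}{\sum_j|\alpha_j|F_j}\in C[0,\beta].$$

The denominator is positive, so $\boldsymbol\alpha\mapsto r_{\boldsymbol\alpha}$ is continuous and odd.

We use three classical facts about best uniform approximation by polynomials of degree less than $n$ [7, Ch. 3]. The best approximation is unique. It depends continuously on the function. Its error attains its maximal modulus with alternating signs at $n+1$ points.

Sending $\boldsymbol\alpha$ to the best approximation of $r_{\boldsymbol\alpha}$ is thus a continuous odd map from an $n$-sphere to $\mathbb R^n$. By the Borsuk–Ulam theorem, it vanishes at some $\boldsymbol\alpha$.

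If $r_{\boldsymbol\alpha}=0$, then (3.1) holds. Otherwise $r_{\boldsymbol\alpha}$ alternates at $n+1$ points with modulus $\|r_{\boldsymbol\alpha}\|_\infty$. Theorem 2.3, applied to $F_\pm=\sum_j\max(\pm\alpha_j,0)F_j$, then gives (3.1).

Integrating (3.1) against each $\lambda_i$ gives $|\mathbf R\boldsymbol\alpha|\le\mathbf R|\boldsymbol\alpha|/\Theta(\gamma_n)$ entrywise. Therefore

$$\|\mathbf R\boldsymbol\alpha\|_2\le\frac{\sigma_0(\mathbf R)}{\Theta(\gamma_n)}\,\|\boldsymbol\alpha\|_2 .$$

Take $V$ to be the span of the first $n+1$ right singular vectors. The left side is then at least $\sigma_n(\mathbf R)\|\boldsymbol\alpha\|_2$. ∎

### A.2 Proof of Theorem 3.3

**Part 1.** Reverse the order of the rows. By (1.7), $\mathbf R^{\rm eq}$ becomes the Toeplitz matrix $(p^{(i-j)^2})$ with $p=e^{-\beta\mu/n^2}$. Its eigenvalues lie in the range of its symbol. By Jacobi's triple product, this symbol is

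$$\sum_{k\in\mathbb Z}p^{k^2}e^{ik\theta}=\prod_{l\ge1}(1-p^{2l})\big(1+2p^{2l-1}\cos\theta+p^{4l-2}\big).$$

It is positive, largest at $\theta=0$ and smallest at $\theta=\pi$. By (C.1) below, the quotient of these two values is $\Theta(\pi^2n^2/(4\beta\mu))$.

By (2.2),

$$0\le\frac{\pi^2n^2}{4\beta\mu}-\gamma_n\le\frac{\pi^2n^3}{4(\beta\mu)^2}. \tag{A.1}$$

The limit statement now follows from Theorem 3.2 and the uniform continuity of $\log\Theta$.

**Part 2.** If $n^3\le(\beta\mu)^2$, then Part 1 and (A.1) give $\kappa(\mathbf R^{\rm eq})\le e^{\pi^2/4}e^{\gamma_n}$.

Suppose instead that $\beta\mu<n^{3/2}$. Then (2.2) gives $\gamma_n\ge\sqrt n$, and so

$$n^2(n+\beta\mu)\le2n^{7/2}\le2\gamma_n^7. \tag{A.2}$$

Let $\mathcal H$ be the Fock space of entire functions, with $\|G\|^2=\pi^{-1}\int_{\mathbb C}|G|^2e^{-|z|^2}dA$. For real $x$, put $k_x(z)=e^{xz-x^2/2}$. Then

$$(G,k_x)_{\mathcal H}=G(x)e^{-x^2/2},\qquad(k_x,k_y)_{\mathcal H}=K(x,y).$$

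Proposition C.2 shows that, for any $y_1,\dots,y_n\in I$,

$$\max_{x\in I}\ \operatorname{dist}\big(k_x,\operatorname{span}\{k_{y_1},\dots,k_{y_n}\}\big)^2\ge d:=\frac{e^{-\gamma_n}}{C_1(n+\beta\mu)}. \tag{A.3}$$

Choose $x_0,\dots,x_n\in I$ to maximize the determinant of the Gram matrix $\mathbf A=(K(x_i,x_j))$. The maximum is positive. For each $j$, the determinant is the Gram determinant of the other $n$ vectors times the squared distance from $k_{x_j}$ to their span.

That squared distance equals $1/(\mathbf A^{-1})_{jj}$. By maximality and (A.3), it is at least $d$. Hence

$$\kappa(\mathbf A)\le\operatorname{tr}\mathbf A\cdot\operatorname{tr}\mathbf A^{-1}\le\frac{(n+1)^2}d\le8C_1\gamma_n^7e^{\gamma_n},$$

where the last step uses (A.2). By (1.7), $\mathbf A$ has the required form. ∎

## Appendix B. Proof: Bounds for the detailed-balanced AC problem

We use the classical strict total positivity of $e^{xy}$ in the following form: for real nodes in any order,

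$$\operatorname{sign}\det(e^{x_iy_j})=\operatorname{sign}\prod_{i<j}(x_j-x_i)(y_j-y_i). \tag{B.1}$$

### B.1 Proof of Theorem 4.1

**Lower bound.** Repeat Appendix A.1 on $[0,\beta/2]$, with $\dim V=m+1$ and polynomials of degree less than $m$. The resulting $r_{\boldsymbol\alpha}$ either vanishes or attains $\pm\|r_{\boldsymbol\alpha}\|_\infty$ alternately at points $s_0<\dots<s_m\le\beta/2$.

Since $r_{\boldsymbol\alpha}(s)=r_{\boldsymbol\alpha}(\beta-s)$, in the second case it alternates at the $2m+1$ points

$$s_0<\dots<s_m<\beta-s_{m-1}<\dots<\beta-s_0 .$$

Theorem 2.3 gives (3.1) with $n=2m$. The bound on $\sigma_m$ follows as before.

**Equidistant grids.** The Toeplitz matrix of Appendix A.2 has nodes $x_j=aj/m$, $|j|\le m$, and it preserves the even vectors. In their standard orthonormal basis, its restriction has entries

$$\epsilon_i\epsilon_j\big(K(x_i,x_j)+K(x_i,-x_j)\big),\qquad0\le i,j\le m,$$

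where $\epsilon_0=2^{-1/2}$ and $\epsilon_j=1$ otherwise. By (1.7), this is a detailed-balanced discretization. Its condition number is at most $\kappa(\mathbf R^{\rm eq})$. This proves the first upper bound, the limit statement, and the second upper bound when $n^3\le(\beta\mu)^2$.

**The case $\beta\mu<n^{3/2}$.** Put $e_x=(k_x+k_{-x})/\sqrt2$, so that $(e_x,e_y)_{\mathcal H}=K(x,y)+K(x,-y)$. Write $\mathcal G(\cdot)$ for Gram determinants of these vectors.

Take distinct $y_1,\dots,y_m\in(0,a]$. Let $\Pi$ be the orthogonal projection onto the span of the $n$ vectors $k_{\pm y_j}$, and set $E(x,x')=((1-\Pi)k_x,k_{x'})_{\mathcal H}$. By (A.3) and symmetry, some $x\in[0,a]$ has $E(x,x)=E(-x,-x)\ge d$.

By the Schur complement formula, $E(x,-x)$ is a positive multiple of the determinant of $K$ with row nodes $(\pm y_1,\dots,\pm y_m,x)$ and column nodes $(\pm y_1,\dots,\pm y_m,-x)$. By (B.1), it has the sign of $\prod_j(x^2-y_j^2)^2$. Thus

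$$\operatorname{dist}\big(e_x,\operatorname{span}\{e_{y_j}\}\big)^2\ge\|(1-\Pi)e_x\|^2=E(x,x)+E(x,-x)\ge d .$$

It follows that

$$\max_{0\le x\le a}\mathcal G(y_1,\dots,y_m,x)\ge d\,\mathcal G(y_1,\dots,y_m).$$

By continuity, this holds for all $y_1,\dots,y_m\in[0,a]$.

Now maximize $\mathcal G$ over $[0,a]^{m+1}$, and let $\mathbf B$ be the resulting Gram matrix. As in Appendix A.2, $(\mathbf B^{-1})_{jj}\le1/d$. Also $\mathbf B_{jj}\le2$. Hence $\kappa(\mathbf B)\le2(m+1)^2/d$, and (A.2) completes the proof. ∎

### B.2 Proof of Proposition 4.2

Let $\mathbf J=\operatorname{diag}((-1)^j)$. Suppose that $\mathbf A$ and $\mathbf B=\mathbf J\mathbf A^{-1}\mathbf J$ have positive entries. Bauer's formula [2] states that $\hat\kappa(\mathbf A)$ is the Perron root $\rho$ of $\mathbf B\mathbf A$. We recall the argument.

The root $\rho$ is invariant under diagonal scaling of $\mathbf A$, and $\rho\le\|\mathbf B\|\|\mathbf A\|=\kappa(\mathbf A)$. Conversely, take positive vectors with $\mathbf B\mathbf Af=\rho f$ and $\mathbf B^\top\mathbf A^\top g=\rho g$. Put $f'=\mathbf Af$ and $g'=\mathbf A^\top g$. Scale the rows of $\mathbf A$ by $\sqrt{g/f'}$ and its columns by $\sqrt{f/g'}$, entrywise.

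The positive vectors $\sqrt{fg'}$ and $\sqrt{f'g}$ are then singular vectors of both scaled matrices, with singular value $1$ for $\mathbf A$ and $\rho$ for $\mathbf B$. By the Perron–Frobenius theorem, these values are the norms. This proves the formula.

The general matrix in the proposition is a diagonal scaling of $\mathbf A=(e^{x_iy_j})_{i,j=-m}^m$, with increasing symmetric nodes. By (B.1) and Cramer's rule, $\mathbf J\mathbf A^{-1}\mathbf J$ is positive.

Both $\mathbf A$ and $\mathbf J$ preserve even vectors. In the coordinates $0,\dots,m$, the restriction $\mathbf A_e$ has entries $1$ in column zero and $2\cosh(x_iy_j)$ elsewhere. It is therefore a diagonal scaling of the detailed-balanced matrix. The restriction $\mathbf J_e\mathbf A_e^{-1}\mathbf J_e$ is again positive.

The Perron vector of $\mathbf J_e\mathbf A_e^{-1}\mathbf J_e\mathbf A_e$ extends evenly to a positive eigenvector of $\mathbf J\mathbf A^{-1}\mathbf J\mathbf A$. Hence the two Perron roots agree. ∎

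## Appendix C. Auxiliary results

### C.1 Proof of Proposition 2.1

**The function $\Theta$.** With $p=e^{-\pi^2/(4\Gamma)}$, Poisson summation and the triple product give

$$\Theta(\Gamma)=\frac{\sum_{k\in\mathbb Z}p^{k^2}}{\sum_{k\in\mathbb Z}(-1)^kp^{k^2}}=\prod_{l\ge1}\Big(\frac{1+p^{2l-1}}{1-p^{2l-1}}\Big)^2. \tag{C.1}$$

Thus $\Theta$ increases continuously from $1$ to $\infty$. The denominator in (1.3) equals

$$2e^{-\Gamma}\sum_{l\ge0}e^{-4\Gamma l(l+1)}=e^{-\Gamma}\sum_{l\in\mathbb Z}e^{-4\Gamma l^2}\cosh(4\Gamma l).$$

Comparing each form termwise with the numerator gives $e^\Gamma/2\le\Theta(\Gamma)\le e^\Gamma$. The first form also gives $\log\Theta(\Gamma)-\Gamma\to-\log2$ as $\Gamma\to\infty$. Since $\Theta(0+)=1$, the function $\log\Theta$ is uniformly continuous.

**Existence of the maximum.** Keeping only the first term of $S$, or using $\sinh w\ge w$ in every term, gives

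$$\sinh^{-2}(\tau/2)\le S(\tau)\le\frac{\pi^2}{2\tau^2}.$$

The function maximized in (1.2) therefore tends to $0$ at $0$, is positive for small $\tau$, and tends to $-\infty$ at infinity. It has a positive maximum. It is also at most $n\tau-\beta\mu\tau^2/\pi^2$, which gives the upper bound in (2.2).

**Proof of (2.1) and (2.2).** Let $\psi(w)=w^{-2}-\sinh^{-2}w$. Summing the residues at the double poles $i\pi l$ gives

$$\hat\psi(\xi)=\int_{\mathbb R}\psi(w)e^{i\xi w}\,dw=\frac{2\pi|\xi|}{e^{\pi|\xi|}-1},\qquad\hat\psi(0)=2 .$$

This is positive and decreasing in $|\xi|$. By Poisson summation and the alternating series bound,

$$\frac{\pi^2}{2\tau^2}-S(\tau)=\frac12\sum_{l\in\mathbb Z}\psi\big((l+\tfrac12)\tau\big)=\frac1{2\tau}\sum_{l\in\mathbb Z}(-1)^l\hat\psi(2\pi l/\tau)\le\frac1\tau .$$

For $\tau<\pi^2/2$, definition (1.2) therefore gives

$$n\le\frac{\gamma_n}\tau+\frac{\beta\mu\,\tau}{\pi^2-2\tau}.$$

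The choice $\tau=\pi^2/(2+\pi\sqrt{\beta\mu/\gamma_n})$ yields (2.1). Solving (2.1) for $\sqrt{\gamma_n}$ gives

$$\frac2\pi\sqrt{\gamma_n}\ge\sqrt{\beta\mu+2n}-\sqrt{\beta\mu}\ge\frac n{\sqrt{\beta\mu+n}},$$

which completes (2.2).

**Proof of (2.3).** We have $\sinh(k\tau/2)\ge e^{(k-1)\tau/2}\sinh(\tau/2)$. Summing a geometric series gives the middle inequality in

$$\frac{e^\tau}4-\frac12\le(1-e^{-2\tau})\sinh^2(\tau/2)\le\frac1{S(\tau)}\le\frac{e^\tau}4 ,$$

and the outer two are elementary. The maximum of $n\tau-\beta\mu e^\tau/8$ over $\tau\in\mathbb R$ is $n\log(8n/(e\beta\mu))$. This proves the upper bound in (2.3). It proves the lower bound when $8n>\beta\mu$, since the maximizer is then positive. Otherwise the lower bound follows from $\gamma_n>0$. ∎

### C.2 A weighted inequality for polynomials

**Proposition C.1.** *There is a compact set $D\subset\{|z|\le a+\sqrt n\}$ whose potential $P(z)=\pi^{-1}\int_D\log|z-w|\,dA(w)$ satisfies*

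$$\sup_{\mathbb C}|Q|e^{-P}\le e^{\gamma_n/2}\max_I|Q|e^{-P}$$

*for every polynomial $Q$ of degree at most $n$.*

*Proof.* Let $\tau$ be a maximizer in (1.2), and use the notation (2.4). The derivative in (1.2) vanishes at $\tau$, which means that

$$n=c^2\sum_kkb_k\coth(k\tau/2). \tag{C.2}$$

**Step 1: the set $D$.** For $0\le\eta<\tau$, write $Z(\theta-i\eta)=X(\theta,\eta)+iY(\theta,\eta)$, where

$$X=c\sum_kb_k\cosh k\eta\,\cos k\theta,\qquad Y=c\sum_kb_k\sinh k\eta\,\sin k\theta .$$

Inserting $b_k=4\sum_{l\ge1}le^{-lk\tau}$ gives the meromorphic continuation

$$Z(\zeta)=c\sum_{l\ge1}l\Big(\frac1{\sinh(l\tau-i\zeta)}+\frac1{\sinh(l\tau+i\zeta)}\Big). \tag{C.3}$$

Write $1/\sinh(w-i\theta)=A_w(\theta)+iB_w(\theta)$, with

$$A_w=\frac{\sinh w\cos\theta}{\cosh^2w-\cos^2\theta},\qquad B_w=\frac{\cosh w\sin\theta}{\cosh^2w-\cos^2\theta}.$$

Then

$$X=c\sum_{l\ge1}l\,(A_{l\tau-\eta}+A_{l\tau+\eta}),\qquad Y=c\sum_{l\ge1}l\,(B_{l\tau-\eta}-B_{l\tau+\eta}).$$

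For $w>0$ and $0<\theta<\pi$, the function $A_w$ decreases strictly in $\theta$, and $B_w$ decreases strictly in $w$. On this range of $\theta$, therefore, $X$ decreases strictly in $\theta$, while $Y$ increases strictly in $\eta$ from $Y(\theta,0)=0$.

It follows that $\theta\mapsto Z(\theta-i\eta)$ is a Jordan curve for each $\eta\in(0,\tau)$. It consists of the graph of a function and the reflection of that graph in the real axis. Let $D$ be the closed region bounded by the curve with $\eta=\tau/2$.

The function $Z(\zeta)$ is holomorphic in the variable $\cos\zeta$, and it is injective on each ellipse $\{\cos(\theta-i\eta)\}$. By the argument principle, it is univalent inside these ellipses. Thus $\partial D$ is analytic, and $z=Z(\theta-i\eta)$ parametrizes $D\setminus I$ bijectively by $\theta\in\mathbb R/2\pi\mathbb Z$ and $0<\eta\le\tau/2$.

By Green's formula and (C.2), the area of $D$ is

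$$\oint X\,dY=\pi c^2\sum_kkb_k^2\cosh(k\tau/2)\sinh(k\tau/2)=\pi n .$$

On $\partial D$, and hence on $D$,

$$|z|\le c\sum_kb_k\cosh(k\tau/2)=a+c\sum_k\frac1{1+\cosh(k\tau/2)}\le a+\frac c{\sinh(\tau/2)}\le a+\sqrt n .$$

The last step uses the term $k=1$ of (C.2).

**Step 2: an auxiliary function.** For $z=Z(\zeta)\in D\setminus I$ with $\zeta=\theta-i\eta$, define the holomorphic function

$$\Sigma(z)=Z(\zeta+i\tau)=X(\theta,\tau-\eta)-iY(\theta,\tau-\eta).$$

On $\partial D$ we have $\Sigma(z)=\bar z$. The real one-form $\operatorname{Re}[(\bar z-\Sigma)\,dz]$ is closed and vanishes on $\partial D$. It therefore has a single-valued primitive $h$ on $D\setminus I$ with $h=0$ on $\partial D$.

Extend $h$ by zero outside $D$. Its gradient also vanishes on $\partial D$, so in the sense of distributions

$$\Delta h=2\cdot\mathbf 1_D\quad\text{on }\mathbb C\setminus I . \tag{C.4}$$

In the upper half of $D$,

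$$\frac{\partial h}{\partial\operatorname{Im}z}=Y(\theta,\eta)-Y(\theta,\tau-\eta)\le0,$$

and the sign is reversed in the lower half. Integrating vertically from $\partial D$ gives $h\ge0$.

**Step 3: the value of $h$ on $I$.** By (C.3), the only real singularities of $Z(\zeta+i\tau)$ are simple poles at $\pi\mathbb Z$. The derivative $Z'$ vanishes there. Hence $\Sigma\,dz=Z(\zeta+i\tau)Z'(\zeta)\,d\zeta$ is regular, and $h$ is smooth in $(\theta,\eta)$ up to $\eta=0$.

For real $\theta\notin\pi\mathbb Z$ we have $A_0(\theta)=0$, and so

$$\operatorname{Re}Z(\theta+i\tau)=c\sum_{l\ge1}l\,\big(A_{(l+1)\tau}+A_{(l-1)\tau}\big)=2c\sum_{l\ge1}lA_{l\tau}=Z(\theta).$$

Thus $\partial_\theta h=0$ at $\eta=0$. So $h$ extends continuously to $\mathbb C$, with a constant value $h_0$ on $I$.

For $0<\eta\le\tau/2$,

$$\partial_\eta h=\big(X(\theta,\eta)-X(\theta,\tau-\eta)\big)\,\partial_\eta X(\theta,\eta)+\big(Y(\theta,\eta)-Y(\theta,\tau-\eta)\big)\,\partial_\eta Y(\theta,\eta).$$

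Orthogonality of the trigonometric functions gives

$$\langle\partial_\eta h\rangle_\theta=\frac{c^2}2\sum_kkb_k^2\,(\sinh2k\eta-\sinh k\tau).$$

Integrate over $0<\eta<\tau/2$. Use $b_k(\cosh k\tau-1)=2$, $b_k\sinh k\tau=2\coth(k\tau/2)$ and (C.2). This gives

$$h_0=\frac{c^2}4\sum_kb_k^2\,\big(k\tau\sinh k\tau-\cosh k\tau+1\big)=\frac12\big(n\tau-c^2S(\tau)\big)=\frac{\gamma_n}2 .$$

**Step 4: the maximum principle.** The potential $P$ is continuous, $\Delta P=2\cdot\mathbf 1_D$, and $P(z)=n\log|z|+o(1)$ at infinity. By (C.4), $P-h$ is harmonic off $I$.

Hence $\log|Q|-P+h$ is subharmonic off $I$ and bounded above near infinity. It is therefore at most its maximum on $I$. Since $h\ge0$ everywhere and $h=\gamma_n/2$ on $I$, the claim follows. ∎

### C.3 Distance to the span of $n$ Gaussians

We use the following case of Ohsawa's extension theorem [20]. *There is an absolute constant $C_0$ such that, for every continuous subharmonic $\varphi$ on $\mathbb C$, some entire function $g$ satisfies*

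$$g(0)=1,\qquad\int_{\mathbb C}\frac{|g|^2e^{-\varphi}}{(1+|z|^2)^2}\,dA\le C_0e^{-\varphi(0)}. \tag{C.5}$$

**Proposition C.2.** *Inequality (A.3) holds for all $y_1,\dots,y_n\in I$, with an absolute constant $C_1$.*

*Proof.* Let $Q(z)=\prod_j(z-y_j)$. Take $D$ and $P$ from Proposition C.1, and let $x\in I$ maximize $|Q|e^{-P}$ on $I$. Put

$$\varrho=2a+\sqrt n\ge1,\qquad q(z)=|z-x|^2/\varrho^2 .$$

Then $D\subset\{q\le1\}$. Define $\chi=0$ where $q\le1$, and $\chi=\varrho^2(q-1-\log q)$ where $q\ge1$. This function is $C^1$, and

$$\Delta\chi=4\cdot\mathbf 1_{\{q>1\}},\qquad(1+q)^2e^{-\chi}\le\sup_{w\ge1}w(1+w)^2e^{1-w}<7 .$$

The continuous function $\varphi=|z|^2-2P-\chi$ is subharmonic, because

$$\Delta\varphi=4\big(1-\mathbf 1_D-\mathbf 1_{\{q>1\}}\big)\ge0 .$$

After translation and dilation, (C.5) gives an entire $g$ with $g(x)=1$ and

$$\int_{\mathbb C}|g|^2e^{2P-|z|^2}dA\le7\int_{\mathbb C}\frac{|g|^2e^{-\varphi}}{(1+q)^2}\,dA\le7C_0\varrho^2e^{2P(x)-x^2}.$$

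Set $G=Qg$. By Proposition C.1, $|Q(z)|^2\le e^{\gamma_n}|Q(x)|^2e^{2P(z)-2P(x)}$ on $\mathbb C$. Therefore

$$\pi\|G\|^2\le7C_0\varrho^2e^{\gamma_n}|Q(x)|^2e^{-x^2}=7C_0\varrho^2e^{\gamma_n}\,|(G,k_x)_{\mathcal H}|^2 .$$

The function $G$ is nonzero and orthogonal to every $k_{y_j}$. The squared distance from $k_x$ to their span is thus at least

$$\frac{|(G,k_x)_{\mathcal H}|^2}{\|G\|^2}\ge\frac{\pi e^{-\gamma_n}}{7C_0\varrho^2}.$$

Finally, $\varrho^2\le8a^2+2n\le4(n+\beta\mu)$. ∎

## References

[1] P.-A. Hofmann, T. Chuna, T. Dornheim, M. Hecht. Analysis of the ill-conditioning of the discrete inverse Laplace transform in Monte Carlo simulations of quantum many-body systems. arXiv:2609.07208, 2026.

[2] F. L. Bauer. Optimally scaled matrices. *Numer. Math.* 5 (1963), 73–87.

[3] B. J. C. Baxter. Norm estimates for inverses of Toeplitz distance matrices. *J. Approx. Theory* 79 (1994), 222–242.

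[4] B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numer. Math.* 85 (2000), 553–577.

[5] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494, 2016.

[6] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85 (1957), 219–227.

[7] E. W. Cheney. *Introduction to Approximation Theory.* McGraw-Hill, 1966.

[8] T. Chuna, P.-A. Hofmann, A. Benedix-Robles, T. Dornheim. Dictionary learning approach to analytic continuation of imaginary-time quantum Monte Carlo data. arXiv:2606.19205, 2026.

[9] P. J. Davis. *The Schwarz Function and Its Applications.* Mathematical Association of America, 1974.

[10] O. Frostman. *Potentiel d'équilibre et capacité des ensembles.* Thesis, Lund, 1935.

[11] W. Gautschi. Optimally scaled and optimally conditioned Vandermonde and Vandermonde-like matrices. *BIT* 51 (2011), 103–125.

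[12] E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.* 12 (1963), 683–692.

[13] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[14] T. Karvonen, S. Särkkä, K. Tanaka. Kernel-based interpolation at approximate Fekete points. arXiv:1912.07316, 2019.

[15] J. Kaye, K. Chen, O. Parcollet. Discrete Lehmann representation of imaginary time Green's functions. arXiv:2107.13094, 2021.

[16] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[17] T. Misawa. Analytic origin of Green-function compression in the intermediate representation. arXiv:2605.24814, 2026.

[18] J. E. Moussa. Minimax separation of the Cauchy kernel. arXiv:1909.06911, 2019.

[19] Z. Nehari. *Conformal Mapping.* McGraw-Hill, 1952.

[20] T. Ohsawa. On the extension of $L^2$ holomorphic functions II. *Publ. Res. Inst. Math. Sci.* 24 (1988), 265–275.

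[21] A. Pinkus. *n-Widths in Approximation Theory.* Springer, 1985.

[22] Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[23] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
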